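# Reliable Retries in Contextual Bandit Learning: Exact Regret and a Threshold at $k^{-4}$

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A mobile device that offloads recognition to a remote server retransmits until it receives an answer. Two quantities therefore matter: the regret of its learning algorithm, and the number of attempts it needs to succeed with confidence $1-\delta$. We determine the asymptotic trade-off between them for contextual bandits with finitely many i.i.d. contexts, Bernoulli rates in $(0,1)$ and a unique best setting in each context.

We prove a regret lower bound for learners that, after $k$ steps, match the oracle's number of attempts at confidence $1-\delta_k$. For regular sequences $\delta_k$, from polynomial to subexponential decay, we attain the bound with at most one attempt more than the oracle. For $\delta_k=k^{-\beta}$, matching the oracle is compatible with Lai–Robbins regret on all instances **if and only if $\beta\le4$**. Beyond this threshold, the worst-case factor lost in regret is exactly $\beta/4$. For a single context, we also find the exact worst-case factor that a regret-optimal learner must lose in attempts.

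***Index Terms***— multi-armed bandits, contextual learning, regret lower bounds, retransmission, reliability

## 1. INTRODUCTION

In cloud-based face recognition, a device observes the wireless contention and cloud congestion levels, selects one of $N$ transmission settings, and learns whether recognition succeeded. If it failed, the device tries again. Atan, Tekin, van der Schaar and Andreopoulos [1] model this process as a contextual bandit whose context is the pair of levels. Given the minimum suboptimality gap $\Delta_{\min}$, their algorithm has regret $O(|\mathcal X|N\ln K/\Delta_{\min}^2)$ after $K$ steps, where $\mathcal X$ is the set of contexts.

Their experiments use a different measure: the number of attempts needed for a recognition rate of 90%, compared with an oracle that knows all the rates. This raises the question of how far both measures can be improved together. A device should be able to promise higher confidence as it gains experience. However, low regret allows little exploration, so the device occasionally trusts a poor setting. At high confidence, these rare mistakes determine how many attempts it must allow for.

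### 1.1. Relation to Prior Work

For regret alone, the optimal coefficient of $\ln K$ is due to Lai and Robbins [2]. Graves and Lai [3] express it as a linear program for structured problems.

Tails of the cumulative regret are studied in [4, 5, 6, 7]. The closest work is that of Fan and Glynn [6], who show that regret-optimal learners have heavy regret tails and that lighter tails cost more regret. For two Bernoulli arms with rates $v>u$, they identify the tail exponent $\ln(1-v)/\ln(1-u)$, which can be arbitrarily close to 1. The same ratio plays a central part here. Regret tails do not determine the number of attempts, however. A slightly inferior setting still succeeds quickly, and a learner may change settings during a run of failures.

Age-of-information bandits [8] also concern the time between successes, but through its accumulated expectation. We know of no earlier characterization of the regret needed to match the oracle's waiting-time quantiles.

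We use the data-processing approach to lower bounds of [9]. Our algorithm borrows likelihood-ratio stopping and cumulative tracking from [10], averaging of non-unique allocations from [11], and a deterministic exploration schedule as in [1].

### 1.2. Contribution

Our results are asymptotic and hold in the i.i.d. Bernoulli model of Section 2, where the learner knows neither the rates, the gaps nor the context distribution.

- **Theorem 1** gives the optimal regret coefficient, on each instance, for matching the oracle's attempts at confidence $1-\delta_k$.
- **Theorem 2** locates the threshold $\delta_k=k^{-4}$ and the factor $\beta/4$. It also bounds the additional regret, to first order, by $(N-1)\ln(1/\delta_K)$, whatever the gaps and the number of contexts.
- **Theorem 3** treats a single context and keeps the regret optimal. The best worst-case ratio of attempts then has a closed form. As $\beta\to\infty$, it tends to $4/3$ for $N=2$ and to $N-1$ for $N\ge3$.

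The number 4 has a short informal explanation. A regret-optimal learner trusts a setting that is $y$ times slower than the best with probability about $k^{-y}$. With that setting, the oracle's allowance of attempts fails with probability $k^{-\beta/y}$. We thus need $y+\beta/y\ge\beta$ for all $y>1$, which holds exactly when $\beta\le4$.

## 2. FORMALISM, ALGORITHM AND ANALYSIS

Let $\mathcal X$ be a finite set of contexts and $\mathcal A$ a set of $N\ge2$ settings. At step $k$, a context $x_k$ is drawn independently from a distribution $w$ with full support. The learner sees it and selects $a_k$, possibly at random. It then observes $Y_k\in\{0,1\}$, which equals 1 (success) with conditional probability $\pi_{x_k,a_k}\in(0,1)$. We set $Y_0=1$.

An *instance* is $\pi=(\pi_i)_{i\in I}$, where $I=\{0\}\cup(\mathcal X\times\mathcal A)$ and $\pi_0=w$. Let $\Omega$ be the set of instances and $\Theta$ the subset with a unique best setting in every context. Write $\pi_x^*=\max_a\pi_{x,a}$ and $\Delta_{x,a}=\pi^*_x-\pi_{x,a}$. Let $S=S(\pi)$ be the set of pairs with positive gap, and $\Delta_{\min}$ the least such gap.

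Put $\lambda(p)=-\ln(1-p)$. A fixed policy $\sigma:\mathcal X\to\mathcal A$ fails $n$ times in a row with probability $e^{-n\Lambda_\sigma(\pi)}$, where
$$\Lambda_\sigma(\pi)=-\ln\sum_xw_x(1-\pi_{x,\sigma(x)}),\qquad \Lambda(\pi)=\max_\sigma\Lambda_\sigma(\pi).$$
The oracle uses the maximizer $\sigma^*$. With $\mathrm{kl}$ denoting Kullback–Leibler divergence, let $D_c(p,q)=\sum_ic_i\,\mathrm{kl}(p_i,q_i)$. Unspecified weights $c_i$ are zero. Constants in asymptotic notation may depend on the instance.

**Definition 1 (Regret).** Let $N_i(K)$ count the uses of pair $i$ in $K$ steps. Set
$$R(K)=\sum_{i\in S}\Delta_i\,\mathbb EN_i(K),\qquad C_{\rm LR}(\pi)=\sum_{(x,a)\in S}\frac{\Delta_{x,a}}{\mathrm{kl}(\pi_{x,a},\pi_x^*)}.$$
A learner is *consistent* if $R(K)\le K^{o(1)}$ on every $\pi\in\Theta$. It is *regret-optimal* if $R(K)\le(C_{\rm LR}(\pi)+o(1))\ln K$ on every $\pi\in\Theta$.

**Definition 2 (Attempts and Reliability).** Let $W_k=\min\{n\ge1:Y_{k+n}=1\}$ and
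$$Q_k(\delta)=\min\{n:\mathbb P(W_k>n)\le\delta\},\qquad Q^*(\delta)=\left\lceil\frac{\ln(1/\delta)}{\Lambda(\pi)}\right\rceil .$$
Every learner has $Q_k\ge Q^*$, with equality for the oracle. A learner is *reliable* for $(\delta_k)$ if $Q_k(\delta_k)/Q^*(\delta_k)\to1$ on every $\pi\in\Theta$.

Write $\delta_k=e^{-L(k)}$. We assume that $L$ is positive and nondecreasing, that $L(k)/k$ is nonincreasing with limit 0, and that one of the following holds:

- $L(k)=\beta\ln k$ for all large $k$, with $0<\beta<\infty$;
- $L(k)/\ln k\to\infty$, in which case we set $\beta=\infty$ and $1/\beta=0$.

**Definition 3 (Exploration Program).** For $\pi\in\Theta$, let
$$\mathrm{Alt}(\pi)=\{q\in\Omega:\ q_i=\pi_i\text{ for }i\notin S,\ \ \Lambda(q)>\Lambda(\pi)\}.$$
For a continuous $h:[0,1]\to[0,\infty)$ that is positive on $[0,1)$, let
$$C_h(\pi)=\min\Big\{\sum_{i\in S}c_i\Delta_i:\ c\in[0,\infty)^S,\ \ D_c(\pi,q)\ge h\Big(\frac{\Lambda(\pi)}{\Lambda(q)}\Big)\ \ \forall q\in\mathrm{Alt}(\pi)\Big\}.\tag{1}$$
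We write $C_\beta$ for the value with $h_\beta(r)=\max\{1/\beta,\,1-r\}$.

By Pinsker's inequality, $\sum_i\mathrm{kl}(\pi_i,q_i)\ge2\Delta_{\min}^2$ on $\mathrm{Alt}(\pi)$, so (1) is feasible. Its minimizers form a nonempty compact convex set $\mathcal M(\pi)$. Fix a choice $c(\pi)\in\mathcal M(\pi)$.

### 2.1. Retry-Oriented Contextual Learning

The algorithm has two parts. An *explorer* requests samples and announces policies $\sigma_1,\sigma_2,\dots$. The function $h$ lets it demand more evidence against mistakes that would lengthen the retries more. The *device* uses the latest announced policy and serves requests only on attempts that follow a success. Define
$$\varepsilon_k=\min\Big\{\tfrac12,\ \max\{L(k)^{-1/2},(L(k)/k)^{1/4}\}\Big\},\qquad J(k)=\max_{l\le k}\lceil(1+4\varepsilon_l)L(l)\rceil .$$
Let $m_j=\min\{j,1/\varepsilon_{k(j)}\}$, where $k(j)=\min\{k:J(k)\ge j\}$. Then $\varepsilon_k\downarrow0$, $J(k)\sim L(k)$, $1\le m_j\uparrow\infty$ and $m_{J(k)}\le1/\varepsilon_k$.

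> **Algorithm: Retry-Oriented Contextual Learning**
>
> **Input:** $L$ and $h$.
>
> **Explorer.** For each $i\in I$, keep the number $n_i$ of samples received and their empirical distribution $p_i$. Initialize $G=0\in\mathbb R^I$ and $d=0$. In stage $j=1,2,\dots$:
>
> 1. Set $g_i=m_j$ for all $i$. If $j>1$ and $p\in\Theta$, replace $g_i$ by $\min\{c_i(p),m_j\}$ for $i\in S(p)$. Update $G\leftarrow G+g$ and $d\leftarrow\max\{d,\lceil\sqrt j\rceil\}$.
> 2. Request samples one at a time, in a fixed order, until $n_i=\lceil G_i\rceil+d$ for all $i$.
> 3. Test whether some policy $\sigma$ satisfies
> $$D_n(p,q)\ge j\,h\big(\Lambda_\sigma(q)/\Lambda(q)\big)\quad\text{for all }q\in\Omega\text{ with }\Lambda_\sigma(q)<\Lambda(q).\tag{2}$$
> If so, announce the first such policy as $\sigma_j$ and finish the stage. Otherwise increase $d$ by 1 and return to step 2.
>
> **Device.** Let $\sigma[k]$ be the last policy announced by the end of step $k$, initially arbitrary. Step $k$ is *open* if stage $J(k)$ is unfinished, $Y_{k-1}=1$, and an independent coin of bias $\varepsilon_k$ shows heads.
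>
> - If the step is open and the pending request is a pair $(x_k,a)$, use $a$ and pass $Y_k$ to the explorer.
> - Otherwise follow $\sigma[k-1]$. If the step is open and the pending request is $0$, pass $x_k$ to the explorer.

We may assume that the explorer's samples are read from independent i.i.d. sequences, one for each $i\in I$. All its stages are then functions of these sequences, regardless of when its requests are served. The first lemma shows that its plan is stable under estimation error.

**Lemma 1.** Let $\pi\in\Theta$.

(a) Let $c$ be feasible in (1), $\eta>0$ and $p^t\to\pi$. Suppose that the weights $v^t$ satisfy $v_i^t\to\infty$ for $i\notin S$ and $\liminf v_i^t\ge c_i+\eta$ for $i\in S$. Then, for large $t$, we have $D_{v^t}(p^t,q)\ge h(\Lambda_{\sigma^*}(q)/\Lambda(q))$ for every $q\in\Omega$ in which $\sigma^*$ is not optimal.

(b) As $p\to\pi$, the distance from $c(p)$ to $\mathcal M(\pi)$ tends to zero.

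*Proof.* (a) Suppose that $q^t$ violates the inequality for infinitely many $t$. Since $h$ is bounded, $\mathrm{kl}(p_i^t,q_i^t)$ tends to zero for $i\notin S$ and is bounded for $i\in S$. Along a subsequence, therefore, $q^t\to q\in\Omega$. The limit agrees with $\pi$ outside $S$, and $q_{x,a}\ge\pi_x^*$ for some $(x,a)\in S$. Passing to the limit gives
$$D_c(\pi,q)+\eta\,\mathrm{kl}(\pi_{x,a},q_{x,a})\le h(\Lambda(\pi)/\Lambda(q)).$$
But $q$ is a limit of points of $\mathrm{Alt}(\pi)$, so the right side is at most $D_c(\pi,q)$. This is a contradiction.

(b) Let $p^t\to\pi$, so that eventually $p^t\in\Theta$ and $S(p^t)=S$. By (a), $c(\pi)+\eta\mathbf 1$ is eventually feasible at $p^t$. Hence $\limsup C_h(p^t)\le C_h(\pi)$, and $c(p^t)$ is bounded. It remains to show that each limit point is feasible at $\pi$. Given $q\in\mathrm{Alt}(\pi)$, replace its coordinates outside $S$ by those of $p^t$. The result lies in $\mathrm{Alt}(p^t)$ for large $t$, and its constraint passes to the limit. ∎

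### 2.2. Analysis of Retry-Oriented Contextual Learning

Fix $\pi\in\Theta$. For $\sigma\ne\sigma^*$, put $h_\sigma=h(\Lambda_\sigma(\pi)/\Lambda(\pi))>0$. Let $n(j)$, $G(j)$ and $d_j$ be the explorer's variables at the end of stage $j$, and let $T_j=\sum_in_i(j)$.

**Lemma 2.** There are a constant $B$ and a random variable $\tau$ with an exponentially decaying tail such that:

(i) $T_j\le B(jm_j+\tau)$;

(ii) $\mathbb E\sum_{i\in S}\Delta_in_i(j)\le(C_h(\pi)+o(1))j$;

(iii) $\mathbb P(\sigma_j=\sigma)\le Bj^Be^{-jh_\sigma}$ for $\sigma\ne\sigma^*$.

*Proof.* (i) Let $\tau$ be the last sample size at which the empirical mean of some pair has error above $\Delta_{\min}/4$, or 0 if there is none. Hoeffding's inequality gives the tail bound.

Suppose that $d>\tau$ and that $\sigma^*$ is not optimal in $q$. Then $|p_i-q_i|\ge\Delta_{\min}/4$ for some pair $i$, so $D_n(p,q)\ge d\Delta_{\min}^2/8$. Thus the test succeeds once $d>\tau$ and $d\ge8j\max h/\Delta_{\min}^2$. It follows that $d_j\le\tau+O(j)$. Since $G_i(j)\le jm_j$, this proves (i).

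(ii) At the start of stage $j$, every coordinate has at least $\sqrt{j-1}$ samples. Hence $p\to\pi$ almost surely. By Hoeffding's inequality and a union bound over sample sizes, $p$ lies outside any fixed neighborhood of $\pi$ with probability $O(e^{-\gamma\sqrt j})$, for some $\gamma>0$. As $g_i\le j$, Lemma 1(b) gives $\mathbb E\sum_{i\in S}\Delta_ig_i\to C_h(\pi)$. Averaging over stages,
$$\mathbb E\sum_{i\in S}\Delta_iG_i(j)=(C_h(\pi)+o(1))j.$$

It remains to show $\mathbb Ed_j=o(j)$. Almost surely, $G_i(j)/j\to\infty$ for $i\notin S$. By Lemma 1(b) and convexity, $(G_i(j)/j)_{i\in S}$ also approaches $\mathcal M(\pi)$.

Fix $\eta>0$ and suppose that infinitely many tests fail while $d\ge\eta j$. Choose a subsequence of these tests along which $(G_i/j)_{i\in S}$ converges. Lemma 1(a), with $v=n/j$, says that $\sigma^*$ eventually passes them, a contradiction. Therefore $d_j/j\to0$ almost surely. The bound $d_j/j\le\tau+O(1)$ gives convergence in mean.

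(iii) If $\sigma_j=\sigma$, then (2) with $q=\pi$ gives $D_n(p,\pi)\ge jh_\sigma$. For fixed counts $n$, any given vector $p$ of empirical distributions has probability at most $e^{-D_n(p,\pi)}$. Only polynomially many pairs $(n,p)$ have $\sum_in_i\le j^3$. Finally, (i) shows that $\mathbb P(T_j>j^3)$ decays exponentially in $j^3$. ∎

**Lemma 3.** Except with probability $e^{-\omega(L(k))}$, stage $\lceil L(k)+\sqrt{L(k)}\rceil$ is finished by step $k$. Consequently,
$$\mathbb P(\sigma[k]=\sigma)=o\big(e^{-L(k)h_\sigma}\big)\qquad(\sigma\ne\sigma^*).\tag{3}$$
This holds whichever settings are used on steps that serve no request.

*Proof.* Write $L=L(k)$, $\varepsilon=\varepsilon_k$ and $k'=\lceil(1-\varepsilon)k\rceil$. For large $k$, we have $\varepsilon\ge L^{-1/2}$ and $\varepsilon^4\ge L/k$. The monotonicity assumptions give
$$J(k')\ge(1+4\varepsilon)(1-\varepsilon)L\ge L+\sqrt L .$$

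The steps in $(k',k]$ contain at least $\varepsilon k/3$ disjoint blocks of two consecutive steps. Put $\alpha=\min_{x,a}\pi_{x,a}\cdot\min_xw_x$. While stage $J(k')$ is unfinished, each block serves a request with conditional probability at least $\alpha\varepsilon$. Indeed, if its first step serves none, it suffices to have a success followed by heads and the required context.

Let $z=\alpha\varepsilon^2k/6$, so that $z\ge\alpha L/(6\varepsilon^2)$. By Chernoff's bound, except with probability $e^{-z/4}$, either the stage finishes by step $k$ or $T_{J(k')}\ge z$. Since $J(k')m_{J(k')}=O(L/\varepsilon)=o(z)$, the latter forces $\tau\ge z/(2B)$ for large $k$. Both exceptional events have probability $e^{-\omega(L)}$.

Summing Lemma 2(iii) over $j\ge L+\sqrt L$ gives (3). ∎

We now turn to arbitrary learners. For the lower bound, we append a forced run of failures to an ordinary history. Fix $\pi\in\Theta$ and $k$, and define a law $\widetilde{\mathbb P}$ as follows. The first $k$ steps follow $\pi$. Afterwards, the learner keeps its decision rule, every attempt fails, and contexts are drawn from
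$$\widetilde w_x=w_x(1-\pi_x^*)e^{\Lambda(\pi)}.$$
Let $\bar N(k)$ be the vector of expected counts $\mathbb E_\pi N_i(k)$.

**Lemma 4.** For every learner, every $n\ge1$ and every $q\in\Omega$ with $q_0=w$,
$$-\ln\mathbb P_q(W_k>n)\le D_{\bar N(k)}(\pi,q)+n\Lambda(\pi)+\widetilde{\mathbb E}\sum_{l=k+1}^{k+n}\big[\lambda(q_{x_l,a_l})-\lambda(\pi^*_{x_l})\big].\tag{4}$$
If the learner is reliable and $q\in\mathrm{Alt}(\pi)\cap\Theta$, then
$$\liminf_{k\to\infty}\frac{D_{\bar N(k)}(\pi,q)}{L(k)}\ge1-\frac{\Lambda(\pi)}{\Lambda(q)}.\tag{5}$$

*Proof.* We have $\ln(\widetilde w_x/w_x)=\Lambda(\pi)-\lambda(\pi_x^*)$. By the chain rule, the right side of (4) is therefore $\mathrm{KL}(\widetilde{\mathbb P}\,\|\,\mathbb P_q)$ on the first $k+n$ steps. The event $\{W_k>n\}$ has $\widetilde{\mathbb P}$-probability 1, so data processing gives (4).

Let $n$ and $n'$ be the values of $Q_k(\delta_k)$ under $\pi$ and $q$. Reliability gives $n\sim L(k)/\Lambda(\pi)$ and $n'\sim L(k)/\Lambda(q)$, so $n'\le n$ for large $k$. Applying (4) to $\pi$ itself yields
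$$\widetilde{\mathbb E}\sum_{l=k+1}^{k+n}\big[\lambda(\pi^*_{x_l})-\lambda(\pi_{x_l,a_l})\big]\le n\Lambda(\pi)-L(k)=o(L(k)).$$
Thus the expected number of forced attempts that depart from $\sigma^*$ is $o(L(k))$.

Now apply (4) to $q$ and $n'$. The summands are bounded and vanish whenever $\sigma^*$ is followed. Hence
$$L(k)\le D_{\bar N(k)}(\pi,q)+n'\Lambda(\pi)+o(L(k)),$$
which is (5). ∎

The proof of (5) uses reliability only at $\pi$ and $q$. It therefore also applies to learners that are told a lower bound on $\Delta_{\min}$, provided both instances respect that bound.

The only property of $L$ it uses is $L(k)\to\infty$, and this shows that our assumption $L(k)=o(k)$ is necessary for reliability. Keep the best rates fixed, give one pair a small gap $\eta$, and raise its rate by $2\eta$ to obtain $q$. Then $D_{\bar N(k)}(\pi,q)=O(k\eta^2)$, while the right side of (5) has order $\eta$. So $\limsup L(k)/k=O(\eta)$ for every small $\eta$.

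**Theorem 1.** Under the assumptions on $L$ above, the following hold for every $\pi\in\Theta$.

(a) Every reliable learner, assumed also to be consistent if $\beta<\infty$, satisfies
$$\liminf_{K\to\infty}R(K)/L(K)\ge C_\beta(\pi).$$

(b) The algorithm with $h=h_\beta$ satisfies $R(K)\sim C_\beta(\pi)L(K)$. Moreover, for all sufficiently large $k$,
$$Q_k(\delta)\le Q^*(\delta)+1\qquad\text{simultaneously for all }\delta\in[\delta_k,1).$$

*Proof.* (a) Let $q\in\mathrm{Alt}(\pi)\cap\Theta$. We first recall the classical constraint [2, 3, 9] for consistent learners:
$$\liminf_{K\to\infty} D_{\bar N(K)}(\pi,q)/\ln K\ge1.\tag{6}$$
To verify it here, choose $x$ such that $\sigma^*(x)$ is suboptimal in $q$, and let $E=\{N_{x,\sigma^*(x)}(K)>w_xK/2\}$. Consistency, Markov's inequality and the law of large numbers give $\mathbb P_\pi(E)\to1$ and $\mathbb P_q(E)\le K^{-1+o(1)}$. Data processing then gives (6).

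If the lower limit in (a) is finite, take a subsequence attaining it along which $(\bar N_i(K)/L(K))_{i\in S}$ converges to some $c$. By (5), and by (6) if $\beta<\infty$, the vector $c$ satisfies the constraints of (1) for $h_\beta$ on $\mathrm{Alt}(\pi)\cap\Theta$. This set is dense in $\mathrm{Alt}(\pi)$, so $c$ is feasible.

(b) Every request served by step $K$ belongs to a stage $j\le J(K)$. By Lemma 2(ii), requested pairs cost at most $(C_\beta(\pi)+o(1))L(K)$ in regret. Since $L(k)h_\sigma\ge\ln k$ for large $k$, (3) gives $\mathbb P(\sigma[k]\ne\sigma^*)=o(1/k)$. All other steps therefore cost $o(\ln K)=o(L(K))$.

If $Y_{k+1}=0$, the device follows $\sigma[k+1]$ until its next success. Writing $\Lambda=\Lambda(\pi)$, we obtain
$$\mathbb P(W_k>n)\le e^{-(n-1)\Lambda}\Big[\mathbb P(Y_{k+1}=0)+\sum_{\sigma\ne\sigma^*}\mathbb P(\sigma[k+1]=\sigma)\,e^{(n-1)(\Lambda-\Lambda_\sigma(\pi))}\Big].$$
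The first term in brackets is at most $e^{-\Lambda}+\varepsilon_{k+1}+\mathbb P(\sigma[k]\ne\sigma^*)=e^{-\Lambda}+o(1)$.

For $1\le n\le Q^*(\delta_k)+1$, the inequality $h_\beta(r)\ge1-r$ gives
$$(n-1)(\Lambda-\Lambda_\sigma(\pi))\le(L(k)+\Lambda)h_\sigma .$$
By (3), the sum in brackets is $o(1)$. Thus $\mathbb P(W_k>n)\le(1+o(1))e^{-n\Lambda}$, uniformly over these $n$.

At $n=Q^*(\delta)+1$, this bound is at most $(1+o(1))e^{-\Lambda}\delta\le\delta$ for large $k$. The algorithm is thus reliable, and it is consistent if $\beta<\infty$. Part (a) supplies the matching lower bound on its regret. ∎

### 2.3. The Price of Reliability

To evaluate (1), we need three inequalities. The first corresponds to the Bernoulli tail exponent of [6].

**Lemma 5.** For $0<p<u\le v<1$,
$$\mathrm{kl}(p,v)\ge\frac{\lambda(v)}{\lambda(u)}\mathrm{kl}(p,u),\qquad \Big(1-\frac pu\Big)\big(\lambda(v)-\lambda(u)\big)\le\mathrm{kl}(p,v)\le\lambda(v).$$

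*Proof.* As a function of $\lambda(v)$, the divergence vanishes at $\lambda(p)$ and has increasing derivative $1-p/v<1$. Integration gives the last two inequalities. Convexity gives
$$\frac{\mathrm{kl}(p,v)}{\mathrm{kl}(p,u)}\ge\frac{\lambda(v)-\lambda(p)}{\lambda(u)-\lambda(p)}\ge\frac{\lambda(v)}{\lambda(u)}.\qquad∎$$

**Theorem 2.** Fix any finite $\mathcal X$ and $N\ge2$.

(a) For finite $\beta$, we have $\beta C_\beta\ge C_{\rm LR}$ on $\Theta$, and
$$\sup_{\pi\in\Theta}\frac{\beta C_\beta(\pi)}{C_{\rm LR}(\pi)}=\max\Big\{1,\frac\beta4\Big\}.$$
In particular, a regret-optimal learner that is reliable for $\delta_k=k^{-\beta}$ exists if and only if $\beta\le4$.

(b) For $0<\beta\le\infty$, we have $C_\beta\le C_{\rm LR}/\beta+N-1$ on $\Theta$. Moreover,
$$\sup_{\pi\in\Theta}C_\infty(\pi)\ge(N-1)\frac{|\mathcal X|}{(1+\sqrt{|\mathcal X|})^2}.$$
Hence no constant smaller than $N-1$ works for all $\beta$ and $\mathcal X$.

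*Proof.* (a) Put $c^0_{x,a}=1/\mathrm{kl}(\pi_{x,a},\pi_x^*)$ for $(x,a)\in S$. Changing one pair and letting its rate decrease to $\pi_x^*$ shows that every feasible $c$ satisfies $c\ge c^0/\beta$. Hence $\beta C_\beta\ge C_{\rm LR}$.

For $q\in\mathrm{Alt}(\pi)$, let $r=\Lambda(\pi)/\Lambda(q)$ and $\rho=\max_{x,a}\lambda(q_{x,a})/\lambda(\pi_x^*)>1$. Jensen's inequality gives
$$e^{-\Lambda(q)}\ge\sum_xw_x(1-\pi_x^*)^\rho\ge e^{-\rho\Lambda(\pi)}.$$
The pair attaining $\rho$ lies in $S$. Applying Lemma 5 to it, we obtain
$$D_{c^0}(\pi,q)\ge\rho\ge1/r.\tag{7}$$
Since $r(1-r)\le1/4$, the vector $\max\{1/\beta,1/4\}\,c^0$ is feasible. This proves the upper bound.

For sharpness, fix $w$ and a context $x_0$, and let $\ell\to\infty$. Give the best setting the $\lambda$-value $\ell$ in $x_0$ and $\ell^2$ in every other context. Give all remaining pairs the rate $1/\ell$. Then all positive gaps tend to 1, and $C_{\rm LR}\sim(N-1)/\ell$.

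Obtain $q$ by raising one suboptimal pair $i$ of $x_0$ to the $\lambda$-value $2\ell$. Then
$$\Lambda(\pi)\le\ell+\ln(1/w_{x_0}),\qquad\Lambda(q)\ge2\ell,\qquad\mathrm{kl}(\pi_i,q_i)\le2\ell .$$
The constraint for $q$ forces $c_i\ge(1-o(1))/(4\ell)$. This holds for each of the $N-1$ choices of $i$, so $C_\beta\ge(1-o(1))C_{\rm LR}/4$. The last assertion of (a) now follows from Theorem 1.

(b) Put $c^1_{x,a}=\widetilde w_x\pi_x^*/(\Delta_{x,a}\Lambda(\pi))$ for $(x,a)\in S$. For $q\in\mathrm{Alt}(\pi)$, let $y_x=\lambda(q_x^*)-\lambda(\pi_x^*)\ge0$. Jensen's inequality and Lemma 5 give
$$\Lambda(q)-\Lambda(\pi)=-\ln\sum_x\widetilde w_xe^{-y_x}\le\sum_x\widetilde w_xy_x\le\Lambda(\pi)D_{c^1}(\pi,q).$$
Thus $D_{c^1}(\pi,q)\ge1/r-1\ge1-r$, and $c^0/\beta+c^1$ is feasible. By Cauchy–Schwarz,
$$\sum_x\widetilde w_x\pi_x^*=1-\frac{\sum_xw_x(1-\pi_x^*)^2}{\sum_xw_x(1-\pi_x^*)}\le1-e^{-\Lambda(\pi)}\le\Lambda(\pi).$$
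So $c^1$ costs at most $N-1$.

For the lower bound, take $w$ uniform and write $X=|\mathcal X|$. Give each best setting the $\lambda$-value $\xi$ and every other pair the rate $\xi^2$, and let $\xi\to0$. Raise one pair $i\in S$ to the $\lambda$-value $(1+\sqrt X)\xi$. Then $1-r\to1/(1+\sqrt X)$ and $\mathrm{kl}(\pi_i,q_i)\le(1+\sqrt X)\xi$. Hence $c_i\Delta_i\ge(1-o(1))/(1+\sqrt X)^2$ for each of the $(N-1)X$ pairs in $S$. ∎

### 2.4. Attempts of Regret-Optimal Learners

For $\beta>4$, a device may prefer to keep its regret optimal and allow more attempts. It can then help to try the other settings for a limited time during a long run of failures.

**Theorem 3.** Suppose that there is one context and $4<\beta<\infty$. Over all regret-optimal learners, the minimum of
$$\sup_{\pi\in\Theta}\ \limsup_{k\to\infty}\frac{Q_k(k^{-\beta})}{Q^*(k^{-\beta})}\tag{8}$$
is attained. With $\nu=N-1$, it equals
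$$\kappa=\begin{cases}\frac43(1-1/\beta),&\nu=1,\\ \beta/4,&\nu\ge2,\ \beta\le2\nu,\\ \nu(1-\nu/\beta),&\nu\ge2,\ \beta\ge2\nu.\end{cases}$$

*Proof.* **Lower bound.** Take a regret-optimal learner and any $\kappa'$ larger than (8). Let $\lambda(\pi_1)=1$, and give every other setting a small rate $\xi$. Regret-optimality and (6) imply $\bar N_a(k)\sim\ln k/\mathrm{kl}(\xi,\pi_1)$ for each $a\ne1$.

Fix $y>1$ and put $n=\lceil(\kappa'\beta/y)\ln k\rceil$. Let $M\ln k$ be the $\widetilde{\mathbb P}$-expected number of the first $n$ forced attempts that avoid setting 1. Some $a\ne1$ accounts for at most $(M/\nu)\ln k$ of them. Obtain $q$ by raising that setting to the $\lambda$-value $y$.

There are only $\nu$ possible instances $q$, so $\mathbb P_q(W_k>n)\le k^{-\beta}$ for large $k$. Also, $\mathrm{kl}(\xi,q_a)/\mathrm{kl}(\xi,\pi_1)\to y$ as $\xi\to0$. Dividing (4) by $\ln k$ gives
$$\beta\le y+\frac{\kappa'\beta}{y}+\Big(\frac y\nu-1\Big)M+o(1),\tag{9}$$
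where first $k\to\infty$ and then $\xi\to0$.

If $\nu\ge2$, choose $y=\min\{\nu,\beta/2\}$. The term in $M$ is nonpositive, so $\kappa'\ge y(1-y/\beta)=\kappa$.

If $\nu=1$, also apply (4) to $\pi$ itself, with $\lceil\kappa'\beta\ln k\rceil\ge n$ attempts. This gives $M\le(\kappa'-1)\beta+o(1)$. With $y=2$, (9) becomes $\beta\le2+\kappa'\beta/2+(\kappa'-1)\beta$, which is $\kappa'\ge\kappa$.

**Construction.** Let $b=(\beta-4)/3$ if $\nu=1$, and $b=\max\{0,\beta/\nu-2\}$ otherwise. Substitution in each case verifies
$$4\kappa\beta(1+b)=(\beta+\nu b)^2,\qquad\kappa\beta-\nu b\ge\beta.\tag{10}$$
Run the algorithm with $L(k)=\beta\ln\max\{k,3\}$ and $h(r)=\min\{1,1/(\beta r)\}$, where $h(0)=1$. Make two changes.

1. Before announcing $\sigma_j$, the explorer extends a separate record of samples of that setting to size $\lceil jm_j\rceil$. It also announces $\widehat\lambda=\lambda(\widehat p)$, where $\widehat p=(\text{successes}+1)/(\text{size}+2)$ is computed from this record.
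2. Say that a *task* starts at step $l$ if $Y_{l-1}=1$, and ends at the next success. Its first attempt is unchanged. After that attempt, let $u=\ln l/\widehat\lambda$, using the latest estimate. Attempt $t\ge2$ uses $\sigma[l]$, except that the attempts with $\frac43u<t\le(\frac43+\nu b)u$ cycle through the other $\nu$ settings.

The first change preserves Lemma 2(i) and (iii), and hence Lemma 3. By Hoeffding's inequality, $m_j\to\infty$ and Lemma 3, for each fixed $\eta>0$ the estimate of $\lambda(\pi_{\sigma[l]})$ has relative error at most $\eta$, except with probability $l^{-\omega(1)}$. For $\sigma\ne\sigma^*$, (3) becomes
$$\mathbb P(\sigma[l]=\sigma)=o\big(l^{-\min\{\beta,y\}}\big),\qquad y=\Lambda(\pi)/\lambda(\pi_\sigma)>1.\tag{11}$$

**Regret.** By (7), $c^0/\beta$ is feasible for $h$. The original requests therefore cost at most $(C_{\rm LR}+o(1))\ln K$. The separate records cost at most $\sum_jj^2\,\mathbb P(\sigma_j\ne\sigma^*)<\infty$. By (11), following a wrong policy costs $o(\ln K)$.

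Taking $\eta=1/15$, the probability that a task starts at $l$ and reaches the cycling phase is at most
$$\mathbb P(\sigma[l]\ne\sigma^*)+l^{-\omega(1)}+O(l^{-5/4})=o(1/l).$$
Its expected remaining length is then at most $1/\min_a\pi_a$. So cycling also costs $o(\ln K)$, and the learner is regret-optimal.

**Attempts.** Let $n=\lceil\kappa\beta\ln k/\Lambda(\pi)\rceil$, and consider a task starting at $l\in[k-\sqrt k,k+1]$. Condition on a history through step $l$ in which $Y_l=0$, $\sigma[l]=\sigma$ and the estimate has relative error at most $\eta$. Put $y=\Lambda(\pi)/\lambda(\pi_\sigma)$ and $s=\kappa\beta/y$, so that $n=(s+O(\eta)+o(1))u$.

Attempts $2,\dots,n$ all fail with probability at most $k^{-H+O(\eta)+o(1)}$, with $H$ as follows. If $\sigma=\sigma^*$, counting only the uses of $\sigma$ allows $H=\kappa\beta-\nu b\ge\beta$. Otherwise, counting the uses of $\sigma$ and $\sigma^*$ allows
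$$H=\begin{cases}s,&s\le\frac43,\\ \frac43+\frac y\nu\big(s-\frac43\big),&\frac43\le s\le\frac43+\nu b,\\ s-\nu b+yb,&s\ge\frac43+\nu b.\end{cases}$$

We claim that $y+H\ge\beta$. Substitute $y=\kappa\beta/s$ and regard $y+H$ as a continuous function of $s$.

- On the third range it equals $(1+b)\kappa\beta/s+s-\nu b$. This is at least $\beta$, by the arithmetic–geometric mean inequality and (10).
- On the second range it equals $\frac43+\frac{\kappa\beta}{\nu}\big(1+\frac{\nu-4/3}{s}\big)$. For $\nu\ge2$, this decreases to its value at the start of the third range. For $\nu=1$, it increases from the value $\beta+\frac13$ at $s=\frac43$.
- On the first range it equals $\kappa\beta/s+s$. Since $\kappa\beta>4$, this decreases to its value at $s=\frac43$.

This proves the claim. Combine it with (11) and let $\eta\downarrow0$. Uniformly over these $l$, the probability that a task starts at $l$ and its first $n$ attempts fail is at most $k^{-\beta+o(1)}$.

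Finally, every attempt fails with conditional probability at most $\theta=1-\min_a\pi_a<1$. If $W_k>n+n'$, then for some $t\ge0$ a task started at step $k+1-t$ and its first $n+n'+t$ attempts failed. Summing over $t$ gives
$$\mathbb P(W_k>n+n')\le\theta^{n'}k^{-\beta+o(1)}+O(\theta^{\sqrt k}).$$
A suitable $n'=o(\ln k)$ makes this at most $k^{-\beta}$. Hence (8) is at most $\kappa$. ∎

## 3. NUMERICAL RESULTS

Table 1 evaluates the formulas of Theorems 2 and 3; no simulation is involved. It includes $N=6$, the number of encoding settings used in [1].

**Table 1.** Optimal worst-case factors at confidence $1-k^{-\beta}$. The first row is relative to Lai–Robbins regret and holds for any number of contexts. The other rows are relative to the oracle's attempts, with one context.

| Quantity | $\beta\le4$ | $\beta=6$ | $\beta=8$ | $\beta=16$ | $\beta\to\infty$ |
|---|---|---|---|---|---|
| Regret of a reliable learner | 1 | 3/2 | 2 | 4 | $\infty$ |
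| Attempts of a regret-optimal learner, $N=2$ | 1 | 10/9 | 7/6 | 5/4 | 4/3 |
| Attempts of a regret-optimal learner, $N=3$ | 1 | 4/3 | 3/2 | 7/4 | 2 |
| Attempts of a regret-optimal learner, $N=6$ | 1 | 3/2 | 2 | 55/16 | 5 |

At a fixed confidence level, such as the 90% of [1], the two goals do not conflict. Theorem 1(b) with $\beta=4$ gives optimal regret and, eventually, at most one attempt more than the oracle.

## 4. CONCLUSIONS

For Bernoulli bandits with finitely many i.i.d. contexts, we determined how far regret and the number of attempts can be improved together. Both can be asymptotically optimal on all instances up to confidence $1-k^{-4}$, and for no larger exponent. Beyond that point, we found the exact price in regret and, for a single context, the exact worst-case price in attempts.

The time after which these guarantees apply depends on the instance, and we make no claim about the computational cost of (1) and (2). Finite-time bounds, correlated contexts, and a version of Theorem 3 for several contexts remain open.
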